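# Team formation with individual size ceilings on an integer lattice: exact ratios for unit weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A candidate may agree to join a team only while the team is still small. We maximize a monotone DR-submodular gain $u$ minus a non-negative linear cost $v$ when candidates arrive in a fixed order and each sets a ceiling, at most $K$, on the team's size at the moment of joining. We ask how many tentative teams a one-pass algorithm must keep, if teams may be copied, extended and trimmed but not merged. For unit weights and every fixed integer $r\ge1$, keeping $\exp(O((\log K)^{1/r}))$ teams suffices to earn $(\frac1{r+1}-\varepsilon)u(y)-v(y)$ against every feasible team $y$. Exceeding the next coefficient, $\frac1{r+2}$, by a constant requires $\exp(\Omega((\log K)^{1/r}))$ teams. The algorithm also handles arbitrary integer weights if $y$ meets the ceilings with a small margin. For offline algorithms with unit weights and polylogarithmically many candidates, the number of value queries gives a second exact sequence of ratios, obtained by iterating $s\mapsto1-e^{-s}$. In particular, no polynomial-time value-oracle algorithm has a constant ratio when $K$ is written in binary.

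**Keywords:** DR-submodular function; Integer lattice; Team formation; Streaming algorithm; Lower bound

## 1. Introduction

Building a team means weighing what its members achieve together against what they cost. Nikolakaki et al. (2021) modeled this as the maximization of $u-v$, with $u$ monotone submodular and $v$ linear. Since the objective can be negative, guarantees have two coefficients. An algorithm has *ratio* $(a,t)$ if its expected profit is at least $a\,u(y)-t\,v(y)$ for every feasible $y$.

Offline, Sviridenko et al. (2017) and Feldman (2021) obtained the ratio $(1-1/e,1)$, up to a small error, under a matroid constraint. In one pass under a cardinality constraint, Kazemi et al. (2021) and Nikolakaki et al. (2021) obtained $(\frac{3-\sqrt5}{2}-\varepsilon,1)$. Without costs, $1/2$ is the limit for small-memory algorithms (Feldman et al., 2020), and Hajiaghayi et al. (2026) reached $1/2-\varepsilon$ under a knapsack constraint.

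Tan et al. (2026) carried the threshold method for $u-v$ to the integer lattice, with a box $x\le b$ and a knapsack $\omega^Tx\le K$. Their algorithm keeps $O(\varepsilon^{-1}\log K)$ tentative teams. One detail of it suggests a new problem. Its binary search limits the number of units of a member $e$ to $(b(e)-\omega^Tx)/\omega(e)$, where $x$ is the team hired so far. Whether or not this was intended, it turns $b(e)$ into a ceiling on the *whole team* at the moment $e$ joins. Such ceilings arise when a candidate wants to be among the first hundred employees, or when funding is released over time. The problem is

$$\max_{x\in\mathbb N^E}\ u(x)-v(x)\quad\text{s.t.}\quad W_e(x):=\sum_{e'\le e}\omega(e')x(e')\le b(e)\ \text{ whenever }x(e)>0,\tag{1}$$

where $E$ is ordered by arrival and $b(e)\le K$. Equal ceilings give the knapsack constraint. To our knowledge, Problem (1) has not been studied with a submodular gain.

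Do logarithmically many tentative teams still suffice when the ceilings differ? If not, how many are needed? Write $L=\lceil\log_2K\rceil$, and let $\varphi_r$ be the $r$-th iterate of $\varphi(s)=1-e^{-s}$. For a fixed integer $r\ge1$ and $t\in(0,1]$, we prove three results.

1. **A streaming algorithm.** For unit weights, $\exp(O(L^{1/r}))$ teams give the ratio $(\frac t{1+rt}-\varepsilon,t)$. For arbitrary integer weights, the same guarantee holds against teams that meet the ceilings with a margin of $\varepsilon$.
2. **An offline algorithm.** For unit weights and $n\ge2$ members, time $n^{O(L^{1/r})}$ gives the ratio $(\varphi_r(t)-\varepsilon,t)$.
3. **Matching lower bounds.** Even for unit weights, a one-pass algorithm that does not merge teams needs $\exp(\Omega(L^{1/r}))$ of them to reach $(\frac t{1+(r+1)t}+\varepsilon,t)$. Any algorithm needs $\exp(\Omega(L^{1/r}))$ value queries to reach $(\varphi_{r+1}(t)+\varepsilon,t)$.

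For unit weights and $t=1$, the optimal coefficient of the gain is therefore as follows.

| Resource bound $\exp(L^\gamma)$ | $\gamma>1$ | $\frac12<\gamma<1$ | $\frac13<\gamma<\frac12$ | $\frac14<\gamma<\frac13$ |
|---|---|---|---|---|
| Teams (one pass, no merging) | $1/2$ | $1/3$ | $1/4$ | $1/5$ |
| Queries (offline, $n\le L^{\gamma+3}$) | $0.632\ldots$ | $0.468\ldots$ | $0.374\ldots$ | $0.312\ldots$ |

The first entry exceeds $\frac{3-\sqrt5}2$ under a more general constraint than cardinality, at the price of $K^{O(1)}$ teams.

The closest earlier technique is the recursive greedy method of Chekuri and Pál (2005) for submodular orienteering, developed further by Ghuge and Nagarajan (2019) and Rohwedder and Zenklusen (2026). We take from it the recursion behind $1/(r+1)$ and the idea of guessing a value instead of a resource. The hardness results accompanying that method, which go back to Halperin and Krauthgamer (2003), concern the order of growth of the ratio. Here we determine the constants. Other borrowed ideas are credited where they are used.

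## 2. Preliminaries

A *team* is a vector $x\in\mathbb N^E$, containing $x(e)$ *units* of member $e$. We list its units in arrival order, and $\chi_e$ denotes one unit of $e$. Weights $\omega(e)$ are positive integers, ceilings are integers in $[0,K]$, and $K\ge2$ is known in advance.

The cost $v$ is non-negative and linear. The gain $u$ is given by a value oracle and is monotone, with $u(0)=0$. It is *DR-submodular*: the marginal $u(y|X)=u(X+y)-u(X)$ is non-increasing in $X$. Consequently,

$$u(y|X+z)\le u(y|X)\le u(y|X+z)+u(z|X).\tag{2}$$

A box constraint $x\le B$ can be absorbed by using the gain $u(x\wedge B)$.

A one-pass algorithm has *width* $M$ if it maintains a list of at most $M$ feasible teams, initially $\{0\}$, and finally outputs one of them. When $e$ arrives, each team on the new list must be at most $x+l\chi_e$ for some $l$ and some $x$ on the old list. The algorithm may use unlimited memory and query $u$ on any vector of members that have arrived. This model includes the algorithms of Tan et al. (2026), and it resembles the branching model of Alekhnovich et al. (2011).

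A team $y$ has *margin* $\varepsilon$ if $\lfloor(1+\varepsilon)W_e(y)\rfloor\le b(e)$ whenever $y(e)>0$. Removing units preserves both feasibility and margin. Implicit constants may depend on $r,t,\varepsilon$, and auxiliary notation is local to each section.

**Lemma 1:** Suppose the weights are 1 and $p\ge2$ is an integer. Every feasible $y$ contains a team $y'$ with margin $1/p$ and $u(y')\ge(1-1/p)u(y)$.

**Proof:** Split the units of $y$ into classes $y^1,\dots,y^p$ by position modulo $p$. By (2), $\sum_iu(y^i|y-y^i)\le u(y)$, so deleting some class loses at most $u(y)/p$. The $j$-th remaining unit had position at least $j+\lfloor j/p\rfloor$ in $y$, and its ceiling is at least that position. ∎

## 3. Maximizing the difference between gain and cost in one pass

Fix $r\ge1$, $t\in(0,1]$ and $\varepsilon\in(0,1)$. Put

$$q=\lceil16\cdot8^r/\varepsilon\rceil,\qquad\delta=1/q,\qquad\theta=\delta^{10},\qquad f=u-(1+rt)v.$$

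We first assume that the scale of the gain is known, and remove this assumption in Algorithm 3. Teams are built in steps. Each step begins at the member where the previous one stopped.

**Algorithm 1. One step**

*Input:* the current team $x$, numbers $m>0$ and $a,G\ge0$, and a type.

Call $e$ *admissible* if $\omega(e)\le m$ and $\omega^Tx+\omega(e)\le b(e)$.

- *Single type.* Read members until one is admissible and has $f(\chi_e|x)\ge a$. Add one unit of it and stop.
- *Threshold type.* For each member $e$, add units while $e$ is admissible and $f(\chi_e|x)\ge a\,\omega(e)/m$. Stop as soon as $u$ has grown by at least $G$ during the step.

A threshold step with $G=0$ is *empty*. Steps preserve feasibility and never decrease $f$. By binary search, a step needs $O(L)$ queries per member.

For $g,A>0$, a *$(g,A)$-plan* is a sequence of at most $3q^7$ steps. In each, $m\le g$ is a multiple of $\theta g$, while $a\le A$ and $G\le2q^2A$ are multiples of $\theta A$. The number of plans depends only on $q$. A procedure stops *on time for $y$* if it stops no later than the last member of $y$, or at its starting member when $y=0$.

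**Lemma 2:** Let $X$ be the current team and $Y\in\mathbb N^E$. Suppose no member of $y$ precedes the current member, $\omega^Ty\le g$, and $u(y|Y)\le A$. Suppose also that $b(e)\ge\lfloor\omega^T(X+y)+\delta^2g\rfloor$ for every member $e$ of $y$. Then some $(g,A)$-plan stops on time for $y$ and adds a vector $z$ with

$$\omega^Tz\le\omega^Ty+\delta^2g,\qquad f(z|X)+\delta u(z|X)\ge f(y|X+Y+z)-3\delta A.$$

**Proof:** Cut the units of $y$ into consecutive pieces $y_1,y_2,\dots$. Each piece is a longest run of weight at most $\delta^7g$, or a single *heavy* unit if the next unit alone exceeds that weight. Two consecutive pieces weigh more than $\delta^7g$, so there are at most $3q^7$ pieces.

Let $m_k$ be the weight of $y_k$ rounded up to a multiple of $\theta g$. Then $\sum m_k\le\omega^Ty+3\delta^3g$, and $m_k\le\delta^7g$ for runs. Put $Y_k=Y+\sum_{i<k}y_i$ and $w_k=u(y_k|Y_k)$, so that $\sum w_k\le A$.

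We choose one step per piece at random, with $m=m_k$. If step $k$ starts from $x$ and adds $z_k$, define its deficit as

$$D_k=f(y_k|x+z_k+Y_k)-f(z_k|x)-\delta u(z_k|x).$$

Call step $k$ *safe* if the earlier steps added weight at most $\sum_{i<k}m_i+\delta^2g/2$. If it is unsafe, we use the empty step, and $D_k\le w_k$.

In a safe step we consider only additions of weight at most $m_k$ for a heavy unit, or $(q+1)m_k$ for a run. The total added weight then stays at most

$$\omega^Ty+(3\delta^3+\delta^2/2+\delta^6)g\le\omega^Ty+\delta^2g.$$

This proves the weight bound. It also shows that no member of $y_k$ is refused because of its ceiling.

*Case 1: $y_k$ is a heavy unit.* If $f(y_k|x+Y_k)\le0$, use the empty step. Otherwise use a single step, with $a$ equal to this value rounded down to a multiple of $\theta A$. The unit $y_k$ qualifies, so the step stops on time, and $D_k\le\theta A$.

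*Case 2: $y_k$ is a run.* For $a\in\{0,\theta A,\dots,A-\theta A\}$, let $R_a$ be what the threshold rule would add with $G=\infty$. Interrupt it when the added weight reaches $qm_k$, or after the last member of $y_k$ has been processed. Put $R_A=0$ and $\lambda_a=\omega^TR_a/m_k<q+1$.

We have $f(R_a|x)\ge a\lambda_a$. If $\lambda_a<q$, then $f(y_k|x+R_a+Y_k)\le a$. For $a<A$ this holds because every member of $y_k$ eventually failed the threshold test, and for $a=A$ because $w_k\le A$. Hence

$$f(y_k|x+R_a+Y_k)-f(R_a|x)\le a(1-\lambda_a)+w_k\mathbf 1[\lambda_a\ge q].\tag{3}$$

Let $S_a$ be the threshold step with parameter $a$ whose $G$ is the largest allowed value not exceeding $u(R_a|x)$. It adds a prefix of $R_a$ and stops on time. Its deficit is at most the right side of (3) plus $2\theta A$, for the following reasons.

- If $G=2q^2A$, then $D_k\le A-2qA\le a(1-\lambda_a)$.
- Otherwise, the omitted part of $R_a$ has marginal gain less than $\theta A$. By (2), omitting it worsens each term on the left of (3) by at most $\theta A$.

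If $\lambda_0\le1$, use $S_0$. Otherwise there is an $a$ with $\lambda_a>1\ge\lambda_{a+\theta A}$, and we mix these two steps so that $\mathbb E\lambda=1$. By Markov's inequality, $\Pr[\lambda\ge q]\le\delta$. Thus, given the past, every safe step satisfies

$$\mathbb E\,\omega^Tz_k\le m_k,\qquad\mathbb ED_k\le\delta w_k+3\theta A.$$

The conditional variance of $\omega^Tz_k$ is at most $(q+1)m_k^2$ for a run, and is zero for a heavy unit. These bounds sum to at most $4\delta^6g^2$. Chebyshev's inequality for martingales shows that any given step is unsafe with probability at most $16\delta^2\le\delta$. Therefore

$$\mathbb E\sum_kD_k\le2\delta A+9q^7\theta A\le3\delta A.$$

Fix an outcome with $\sum D_k\le3\delta A$. The first terms of the deficits sum to at least $f(y|X+Y+z)$ by (2), and the other terms telescope. ∎

Next we combine plans across team sizes. Let $d=\lceil(qL)^{1/r}\rceil$. For *stages* $j=1,\dots,d^r$, put $g_j=(1+\delta)^j$, so that $g_{d^r}\ge K$. Arrange the stages in order as the leaves of a complete $d$-ary tree. Identify each node $P$ with its set of stages, and write $g(P)=\sum_{j\in P}g_j$. Define the score

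$$s_h(z|X)=f(z|X)+ht\,u(z|X).$$

Anything added by steps has non-negative score, and $s_r(z|0)=(1+rt)(u(z)-v(z))$.

**Algorithm 2. A script for a node $P$ of height $h\ge1$ with allowance $A>0$**

*Input:* allowances $A_1,\dots,A_d$ for the children $P_1,\dots,P_d$, which are positive multiples of $A/d$ with sum at most $2A$. For each child the script also specifies:

- if $h=1$, a $(g(P_i),A_i)$-plan;
- if $h\ge2$, a target $a_i\in\{0,\delta A_i,\dots,A_i\}$ and a bound $\beta_i\in\{0,1,\dots,q^2+r\}\cdot\delta^2g(P_i)$.

For $i=1,\dots,d$:

1. If $h=1$, execute the $i$-th plan.
2. If $h\ge2$, run all scripts for $(P_i,A_i)$ in parallel on copies of the current team $x$. As soon as one stops having added $z$ with $s_{h-1}(z|x)\ge a_i$ and $\omega^Tz\le\beta_i$, adopt its team and discard the others.

Each pair $(P,A)$ has $2^{O(d)}$ scripts, because there are at most $4^d$ choices of allowances.

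Let $y$ have margin $\varepsilon$. Assign each of its units to the first stage $j$ for which the weight of $y$ up to and including that unit is at most $g_j$. Let $y_P$ consist of the units in the stages of $P$, and let $Y_P$ consist of those in earlier stages.

**Lemma 3:** Let $P$ have height $h\ge1$. Suppose no member of $y_P$ precedes the current member, $u(y_P|Y_P)\le A$, and the current team $X$ satisfies

$$\omega^TX\le\omega^TY_P+r\delta^2\sum_{j<\min P}g_j.$$

Then some script for $(P,A)$ stops on time for $y_P$ and adds $z$ with

$$\omega^Tz\le\omega^Ty_P+h\delta^2g(P),\qquad s_h(z|X)\ge t\,f(y_P|X+Y_P)-8^h\delta A.$$

**Proof:** Abbreviate $y_i=y_{P_i}$ and $Y_i=Y_{P_i}$. Let $A_i$ be the least multiple of $A/d$ exceeding $u(y_i|Y_i)$. These allowances sum to at most $2A$.

We treat the children in order, writing $X_i$ for the team when child $i$ begins. Each child will stop on time and add weight at most $\omega^Ty_i+h\delta^2g(P_i)$. This maintains the hypotheses for the next child and gives the weight bound. By (2),

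$$\sum_if(y_i|X+z+Y_i)=f(y_P|X+z+Y_P)\ge f(y_P|X+Y_P)-u(z|X).\tag{4}$$

*Case 1: $h=1$.* If $P_i$ is stage $j$ and $e$ is a member of $y_i$, then

$$\omega^T(X_i+y_i)+\delta^2g_j\le g_j+r\delta^2\sum_{k\le j}g_k\le(1+2r\delta)(1+\delta)W_e(y)\le(1+\varepsilon)W_e(y).$$

So Lemma 2 applies to each child. Summing its conclusions and using (4) gives

$$f(z|X)+(1+\delta)u(z|X)\ge f(y_P|X+Y_P)-6\delta A.$$

If $u(z|X)\le A$, it follows that $f(z|X)+u(z|X)\ge f(y_P|X+Y_P)-7\delta A$. If $u(z|X)>A$, the same inequality holds because $f(y_P|X+Y_P)\le A$. Finally, $s_1(z|X)\ge t\,(f(z|X)+u(z|X))$.

*Case 2: $h\ge2$.* Let $\beta_i$ be $\omega^Ty_i+(h-1)\delta^2g(P_i)$ rounded up to its grid. Let $a_i$ be

$$\max\{0,\ t\,f(y_i|X_i+Y_i)-8^{h-1}\delta A_i\}$$

rounded down to its grid. By induction, some script meets both requirements on time, so the first script to meet them is also on time. Summing the targets and using (4),

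$$s_{h-1}(z|X)\ge t\,f(y_P|X+Y_P)-t\,u(z|X)-2(8^{h-1}+1)\delta A.$$

Adding $t\,u(z|X)$ to both sides completes the proof. ∎

It remains to guess the allowance at the root. We use the moving window of Badanidiyuru et al. (2014).

**Algorithm 3. Streaming algorithm with individual ceilings**

1. Ignore every member with $\omega(e)>b(e)$ or $f(\chi_e)\le0$. Let $\mu$ be the largest $u(\chi_e)$ among the other members seen so far, and keep a singleton attaining it.
2. For each $U\in\{2^i:i\in\mathbb Z\}$, start all scripts for the root with allowance $U$, from the team $0$, as soon as $\mu\le U\le qK\mu$. Discard them when $\mu>U$.
3. Return the most profitable team held, including $0$ and the singleton.

**Theorem 1:** Algorithm 3 is deterministic. Its width and its number of queries and operations per member are $\exp(O(L^{1/r}))$. Its output $x$ is feasible and satisfies

$$u(x)-v(x)\ge\Big(\frac t{1+rt}-\varepsilon\Big)u(y)-t\,v(y)$$

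for every $y$ with margin $\varepsilon$. For unit weights, after rescaling $\varepsilon$, this holds for every feasible $y$.

**Proof:** At any time there are $O(L)$ values of $U$. Each has at most $(2^{O(d)})^r$ teams, and each member triggers at most $(d\,2^{O(d)})^r$ steps per value of $U$. This gives the resource bounds, counting the copying of a team as one operation.

Put $\psi=t/(1+rt)$, so that $\psi u-tv=\psi f$. Removing ignored members from $y$ does not decrease $f(y)$. Call the result $y'$. If $y'=0$, the empty team suffices. If the final $\mu$ is at least $u(y')$, the singleton has profit at least $r\psi\mu\ge\psi u(y')$.

Otherwise choose $U$ with $u(y')\le U<2u(y')\le2K\mu$. Its scripts are started and never discarded. At most $K$ units of $y'$ precede their start, each with gain below $\delta U/K$. Remove these units and apply Lemma 3 at the root. The resulting profit is at least

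$$\psi f(y')-(8^r+1)\delta U\ge\psi f(y)-\varepsilon u(y).$$

The last assertion follows from Lemma 1. ∎

## 4. Maximizing the difference between gain and cost offline

When members can be revisited, each level of the recursion can use continuous greedy with an approximate subroutine (Calinescu et al., 2011). We weight the gain as in Feldman (2021).

**Theorem 2:** For unit weights and $n\ge2$, a deterministic algorithm achieves the ratio $(\varphi_r(t)-\varepsilon,t)$ with $n^{O(L^{1/r})}$ queries and operations.

**Proof:** Let $q$ be a large constant integer and $\delta=1/q$. By Lemma 1, it suffices to compete with teams of margin $\delta$.

*Cells.* Cut the positions $1,2,\dots$ into consecutive cells. A cell starting at $j$ has length 1 if $j<q^2$, and length $q\lfloor j/q^2\rfloor$ otherwise. The first $d^r$ cells cover $[1,K]$ for some $d=O(L^{1/r})$. Make them the leaves of a complete $d$-ary tree.

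For a cell $C$ and an interval $I$ of $E$, let $\mathcal F(C,I)$ contain the teams of at most $|C|$ units whose members lie in $I$ and have ceilings at least $\max C$. For an inner node $P$, let $\mathcal F(P,I)$ contain all sums $\sum_iz_i$ with $z_i\in\mathcal F(P_i,I_i)$. Here $I_1,\dots,I_d$ ranges over the splits of $I$ into consecutive intervals, with neighbors sharing an endpoint.

Every team in $\mathcal F(\text{root},E)$ is feasible: if $C$ is the last cell using $e$, then $W_e\le\max C\le b(e)$. Every team of margin $\delta$ belongs to this family, as we see by assigning each unit to the cell containing its position.

Put $\rho_0=(1-\delta)t$ and $\rho_h=1-(1+\delta\rho_{h-1})^{-q}$. We show that, for any gain $u$ and any node $P$ of height $h\ge1$, one can find $z\in\mathcal F(P,I)$ with

$$u(z)-v(z)\ge\rho_hu(y)-\rho_0v(y)\quad\text{for all }y\in\mathcal F(P,I).\tag{5}$$

Since $\rho_r\to\varphi_r(t)$ as $q\to\infty$, this gives the ratio.

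*Rounds.* Try all splits of $I$ and keep the best result. Consider a split for which $y=\sum y_i$ with $y_i\in\mathcal F(P_i,I_i)$. Write $\rho=\rho_{h-1}$ and $\gamma_s=(1+\delta\rho)^{s-q-1}$. Maintain a random team $R$, initially $0$. In round $s=1,\dots,q$, treat each child $P_i$ in turn, using the current functions $\bar u=\gamma_s\mathbb E\,u(\cdot|R)$ and $F=\bar u-v$.

(a) If $P_i$ is an inner node, obtain $z$ recursively for the gain $\bar u$. If it is a cell of length 1, let $z$ maximize $F$ on $\mathcal F(P_i,I_i)$. Add $z$ to $R$ independently with probability $\delta$.

(b) If $P_i$ is a longer cell $C$, choose $z\in\mathcal F(C,I_i)$ with at most $\delta|C|$ units and $F(z)\ge\max\{0,\delta(1-\delta)F(y_i|z)\}$. Add $z$ to $R$ with certainty.

The vector in (b) is found by decreasing thresholds (Soma and Yoshida, 2018). Let $\mu$ be the best value of $F$ on an eligible unit, and take $z=0$ if no such value is positive. Otherwise, while there is room, add units with marginal at least $\tau$, for $\tau=\mu,(1-\delta)\mu,\dots$, ending with the first $\tau\le\mu/|C|$. If room runs out, every added unit had marginal at least $1-\delta$ times the largest remaining one. If it does not, $F(y_i|z)\le\mu\le F(z)$. Either way, the requirement holds.

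In both (a) and (b), the quantity $\gamma_s\mathbb Eu(R)-\mathbb Ev(R)$ rises by at least

$$\delta\big(\rho\gamma_s\mathbb E\,u(y_i|R')-\rho_0v(y_i)\big),$$

where $R'$ is the team at the end of the round. Let $U_s$ and $V_s$ be the expected gain and cost after round $s$. Since $\sum_iu(y_i|R')\ge u(y)-u(R')$, we obtain

$$\gamma_{s+1}U_s-V_s\ge\gamma_sU_{s-1}-V_{s-1}+(\gamma_{s+1}-\gamma_s)u(y)-\delta\rho_0v(y).$$

Summing over $s$ gives $U_q-V_q\ge\rho_hu(y)-\rho_0v(y)$.

*Rounding.* A child of type (a) contributes vectors $z^1,\dots,z^q$, each present with probability $\delta$. Given the rest $B$ of the team, their expected marginal gain is at most $\delta\sum_su(z^s|B)$. Choosing exactly one of them uniformly attains this bound at the same expected cost. Do this for each such child. All of the at most $q^d$ outcomes lie in $\mathcal F(P,I)$, and the best satisfies (5).

Each call tries at most $n^d$ splits and makes at most $qd$ subcalls per split. Evaluating $\bar u$ takes $2^{O(d)}$ evaluations of $u$, and (b) takes $O(nL^2)$ evaluations by binary search. The depth is $r$, so the total is $n^{O(d)}$. ∎

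## 5. Lower bounds on the numbers of teams and queries

Both bounds use one family of unit-weight instances. Fix $r\ge1$, $t\in(0,1]$ and $\varepsilon\in(0,1)$. Put $H=r+1$, choose an integer $q>10H/\varepsilon$, and let $\delta=1/q$ and $m=q^3$. Let $p=q^2$ for the bound on width, and $p=1$ for the bound on queries. Put $\Gamma=1+qm(pm)^H$, and let $d$ be large.

*Members.* The members are the leaves of a tree of height $H$. The children of each inner node form $p$ consecutive *phases*. Each phase has $d$ consecutive *blocks*, and each block has $m$ children. Members arrive from left to right.

*Ceilings.* A *group* is the set of members in one phase of a node of height 1. There are $N=p(pdm)^r$ groups. Rank them $1,\dots,N$ in the left-to-right order obtained by *reversing the children within every block*. For a member $e$ in the group of rank $j$, put

$$B_e=\Gamma^j,\qquad b(e)=d(\Gamma+\dots+\Gamma^j).$$

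All ceilings are at most $2d\Gamma^N$. For every large $K$ we can therefore take $d=\Theta(L^{1/r})$, and then $n=(pdm)^H=O(L^2)$.

*The planted team.* In every block, independently, one uniformly random child is *planted*. Put $x^*(e)=B_e$ if the path from the root to $e$ uses only planted children, and $x^*(e)=0$ otherwise. This team uses groups in increasing order of rank and takes $d\Gamma^j$ units from a used group of rank $j$. Hence it is feasible.

*Gains.* A leaf has value $u_e(x)=\min\{1,x(e)/B_e\}$. An inner node $\nu$ has value $u_\nu(x)=F_\nu(\xi)$, where $\xi_\kappa=u_\kappa(x)$ are the values of its children. The gain $u$ is the value of the root. At each inner node, write

$$z_s=\frac1d\sum_{\kappa\text{ in phase }s}\xi_\kappa,\qquad\pi_s=\frac1d\sum_{\kappa\text{ planted in phase }s}\xi_\kappa.$$

The functions $F_\nu$, specified in the proof of Theorem 3, take values in $[0,1]$ and have three properties.

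- (F1) $F_\nu$ is non-decreasing, and its increment for a fixed increase of one coordinate is non-increasing in $\xi$.
- (F2) $F_\nu\le z_1+\dots+z_p$.
- (F3) If all planted children have value at least $\zeta$, then $F_\nu\ge\zeta-\delta$.

An added unit affects only one child of each node above it. So (F1) shows inductively that $u$ is monotone and DR-submodular. By (F2), $u(0)=0$, and by (F3), $u(x^*)\ge1-H\delta$.

For fixed child values with $z_s\le q$, the mean of $\pi_s$ over the planting of phase $s$ is $z_s/m\le\delta/2$. Hoeffding's inequality gives

$$\Pr[\pi_s>\delta]\le e^{-\delta^2d/2}.\tag{6}$$

The next lemma shows that the ceilings force an almost exclusive choice within each block.

**Lemma 4:** Let $x$ be feasible. At a node of height 1, every $z_s$ is at most $1+\delta$. In each block of a higher node, all children but one have total value at most $\delta$. In particular, $z_s\le1+\delta$ at every node.

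**Proof:** The ceiling of its last hired member limits a group of rank $j$ to $d\Gamma^{j+1}/(\Gamma-1)\le(1+\delta)d\Gamma^j$ units. This proves the first claim.

For the second, let $e$ be the last hired member below the block; if there is none, all values are zero. Children after the one containing $e$ have value zero. A group below an earlier child arrives before $e$ and has some rank $j$ greater than that of $e$'s group. It therefore holds at most $b(e)\le d\Gamma^j/(\Gamma-1)$ units. Applying (F2) repeatedly, each earlier child has value at most $(pm)^H/(\Gamma-1)=\delta/m$. ∎

Let $\Phi:\mathbb R_+^p\to[0,1]$ be differentiable, concave and non-decreasing. Call a feasible team *$\Phi$-bounded* if $u_\nu(x)\le\Phi(z_1,\dots,z_p)+2\delta$ at every inner node. Define

$$\zeta_0=t,\qquad\zeta_h=\Phi\big((\zeta_{h-1}+\delta)\mathbf1\big)+2\delta.$$

**Lemma 5:** There are a non-negative linear cost $v$ and a number $V$, both independent of the planting, such that $v(x^*)=V$ and every $\Phi$-bounded team satisfies

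$$u(x)-v(x)\le\zeta_H-tV.$$

If $t=1$, every such team also satisfies $u(x)\le\zeta_H$.

**Proof:** Put $v_e(x)=x(e)/B_e$ and $V_0=1$. At a node $\nu$ of height $h$, let $(c_1,\dots,c_p)$ be the gradient of $\Phi$ at $(\zeta_{h-1}+\delta)\mathbf1$, and put

$$\bar v_s=\frac1d\sum_{\kappa\text{ in phase }s}v_\kappa,\qquad v_\nu=\sum_sc_s\bar v_s,\qquad V_h=V_{h-1}\sum_sc_s.$$

Let $v$ be the cost at the root and $V=V_H$. Each phase has $d$ planted children, so $v(x^*)=V$.

We claim that $u_\nu(x)\le\zeta_h+v_\nu(x)-tV_h$. This holds at the leaves. At an inner node,

$$z_s\le\zeta_{h-1}+\delta+\bar v_s(x)-tV_{h-1}.$$

For $h=1$ this follows from $z_s\le\bar v_s(x)$. For $h\ge2$ it follows from Lemma 4, with the claim applied to the exceptional child of each block. Bounding $\Phi$ by its tangent plane at $(\zeta_{h-1}+\delta)\mathbf1$ proves the claim.

If $t=1$, Lemma 4 gives $z_s\le\zeta_{h-1}+\delta$ and $u_\nu(x)\le\zeta_h$ directly by induction. ∎

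**Theorem 3:** There is an $\eta>0$, depending on $r,t,\varepsilon$, such that the following hold for all large $K$. They hold even for randomized algorithms, on unit-weight instances with $O(L^2)$ members.

(a) No one-pass algorithm of width at most $\exp(\eta L^{1/r})$ has ratio $(\frac t{1+(r+1)t}+\varepsilon,t)$.

(b) No algorithm making at most $\exp(\eta L^{1/r})$ value queries has ratio $(\varphi_{r+1}(t)+\varepsilon,t)$.

For $t=1$, both statements hold even with $v=0$.

**Proof:** Let $\rho=t/(1+Ht)$ in (a), and $\rho=\varphi_H(t)$ in (b). In each case we choose $F_\nu$ and $\Phi$ so that $\zeta_H\le\rho+7H\delta$ and the output is $\Phi$-bounded with probability at least $1-\delta$.

This suffices. Profit never exceeds 1, and Lemma 5 applied to $x=0$ gives $\zeta_H-tV\ge0$. So the expected profit is at most

$$\rho+(7H+1)\delta-tV<(\rho+\varepsilon)(1-H\delta)-tV\le(\rho+\varepsilon)u(x^*)-t\,v(x^*).$$

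Some fixed planting then violates the ratio. For $t=1$ and $v=0$, use the last assertion of Lemma 5 in the same way.

*Part (a).* We use a coverage function that reveals each phase only after it has passed, in the spirit of Kapralov et al. (2013) and Feldman et al. (2020). Independently, *mark* each child with probability $\delta/d$, and make each child $\kappa$ *active* with probability $\xi_\kappa$. Let $S$ be the first phase with a marked planted child, or $p$ if there is none. Define

$$F_\nu(\xi)=\Pr[\text{some child in phases }1,\dots,S\text{ is marked and active}].$$

This is an average of functions $1-\prod_{\kappa\in T}(1-\xi_\kappa)$, so (F1) holds. A union bound gives (F2). Put $\lambda=-d\ln(1-\delta/d)\in[\delta,2\delta]$. Some planted child is marked with probability $1-e^{-\lambda p}\ge1-\delta$, which gives (F3).

Fix a phase $s$ of a node $\nu$. Condition on the algorithm's coins and on the planting of all other phases in the tree. While the later phases of $\nu$ have value zero, $F_\nu$ depends on $S$ only through $\min\{S,s\}$. It therefore does not depend on the planting of phase $s$, and neither does the list held at the end of that phase.

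If the width is $M$, then by Lemma 4 and (6), all teams on this list have $\pi_s\le\delta$, except with probability $Me^{-\delta^2d/2}$. On the members that have arrived by then, the final output is dominated by a team on the list. So it also has $\pi_s\le\delta$. There are at most $n$ phases. For small $\eta$, the output therefore has $\pi_s\le\delta$ in all of them with probability at least $1-\delta$.

Assume this event. The planted children contribute at most

$$\sum_s\Pr[S\ge s]\,\delta\pi_s\le\frac{\delta^2}{1-e^{-\lambda}}\le2\delta$$

to $F_\nu$. The marks of the other children are independent of $S$. Since $1-\delta\xi/d\ge(1-\delta/d)^{\xi}$ for $\xi\in[0,1]$, those children contribute at most

$$\Phi(z):=1-\mathbb E\,e^{-\lambda(z_1+\dots+z_S)}.$$

This function is concave, non-decreasing and independent of the planting, and the output is $\Phi$-bounded.

Replacing $S$ by an untruncated geometric variable can only increase $\Phi$. Using $\frac w{1+w}\le1-e^{-w}\le w$, we get

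$$\Phi(\zeta\mathbf1)\le\frac{1-e^{-\lambda\zeta}}{1-e^{-\lambda(1+\zeta)}}\le\frac\zeta{1+\zeta}+2\delta\zeta.$$

As $\zeta_{h-1}+\delta\le2$, it follows that $\zeta_h\le\frac{\zeta_{h-1}}{1+\zeta_{h-1}}+7\delta$. Hence $\zeta_H\le\frac t{1+Ht}+7H\delta$.

*Part (b).* Here $p=1$, and we drop the phase index. We nest the hidden-solution argument of Nemhauser and Wolsey (1978). Let $k(\pi)=e^{-\pi}$ on $[0,\delta]$ and $k(\pi)=e^{-\delta}(1+\delta-\pi)$ on $[\delta,1]$. Define

$$F_\nu=\min\{1-\delta,\ 1-k(\pi)e^{-(z-\pi)}\},\qquad F^\circ=\min\{1-\delta,\ 1-e^{-z}\}.$$

The function $k$ is positive, decreasing and convex, and $\pi$ and $z-\pi$ involve disjoint sets of children. This gives (F1), which truncation preserves. The bounds $1-\pi\le k(\pi)\le1-\pi+\delta$ give (F2) and (F3). Since $k(\pi)\le e^{-\pi}$, we have $F_\nu=F^\circ$ whenever $\pi\le\delta$ or $z>q$.

Let $u^\circ$ be the gain built with $F^\circ$ at every node. It is independent of the planting. For a fixed vector $x$, apply (6) at each node to the child values $u^\circ_\kappa(x)$. Induction on height shows that $u_\nu(x)=u^\circ_\nu(x)$ at all nodes, except with probability $ne^{-\delta^2d/2}$.

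Fix the algorithm's coins and run it on $u^\circ$. For small $\eta$, with probability at least $1-\delta$, these equalities hold for all its queries and for its output. The run on $u$ is then identical, and its output is $\Phi$-bounded for $\Phi=\varphi$. Finally, $\varphi$ is 1-Lipschitz, so $\zeta_H\le\varphi_H(t)+3H\delta$. ∎

The construction also works for $r=0$, where it needs only $K\ge2d\Gamma^p$ and has $O(d)$ members. Taking $d$ to be a large multiple of $L^\gamma$ shows that $t/(1+t)$ and $\varphi(t)$ cannot be exceeded by a constant with resources $\exp(L^\gamma)$, for any fixed $\gamma$. For $t=1$ these are the familiar barriers $1/2$ and $1-1/e$.

**Corollary 1:** Consider unit weights and $t\in(0,1]$. Let $\frac1r<\gamma<\frac1{r-1}$ for an integer $r\ge1$, reading $1/0$ as $\infty$. The supremum of the $a$ for which the ratio $(a,t)$ is attainable for all large $K$ equals

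- $t/(1+rt)$ for one-pass algorithms of width $\exp(L^\gamma)$;
- $\varphi_r(t)$ for algorithms with $\exp(L^\gamma)$ queries, on instances with $n\le L^{\gamma+3}$.

Even with $v=0$, no algorithm whose width or number of queries is polynomial in $n$ and $L$ has a constant approximation factor.

**Proof:** Combine Theorems 1 and 2 with Theorem 3 for $r-1$, or with the preceding remark when $r=1$. For the last statement, both $1/(r+1)$ and $\varphi_r(1)$ tend to zero as $r$ grows. ∎

## 6. Conclusions

Individual ceilings change the number of tentative teams that one-pass team formation requires. Without merging, logarithmically many teams give no constant ratio. For unit weights and $t=1$, the best coefficient of the gain jumps from $1/(r+2)$ to $1/(r+1)$ at width $\exp(\Theta((\log K)^{1/r}))$.

For unit weights, the absence of a polynomial-time constant ratio is due to the lattice. If each member can be hired only once, we may assume $K\le n$, and Theorem 1 gives $(\frac12-\varepsilon,1)$ in polynomial time. With multiplicities written in binary, Corollary 1 excludes every constant. Under a cardinality constraint, by contrast, monotone DR-submodular maximization has the same polynomial-time ratio on sets and on the lattice (Soma and Yoshida, 2018).

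## 7. Research limitations and future work

First, for general weights Theorem 1 requires a margin, and Theorem 2 is proved only for unit weights. Second, Theorem 3(a) does not cover algorithms that merge teams. They remain subject to Theorem 3(b), but their exact memory trade-off is open. Third, the offline bounds are shown to match only when the number of members is polylogarithmic in $K$. Finally, the constants in the exponents grow quickly with $r$ and $1/\varepsilon$. We have run no experiments, and practical versions of the algorithms remain to be designed.
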